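# Harmonic Scores and Optimal Beam Width for Candidate Selection in Label Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how wide a beam the Beam Tree algorithm of Han, Huang and Zhang needs in order to include the true label among its candidates. The search ranks internal nodes, although the training loss depends only on the leaves. We show that gradient training from zero makes the node scores the harmonic extension of the leaf scores. We then consider $K$ random Gaussian classes in dimension $d$, where $\log K\ll d\le K$ and an input has correlation $\rho$ with its class vector. The optimal beam width is $(K/d)^{1-\rho^2}K^{o(1)}$. Harmonic scores attain it on an explicit tree, and no placement of the classes and no affine node scores can do better, even if both are fitted to the class vectors. Trees built by balanced recursive clustering with a fixed branching factor have a strictly larger exponent. For binary splits into equal halves and $\rho^2=0.9$, it exceeds $0.32$, while the optimum is $0.1$.

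## 1 Introduction

A classifier with many classes can often afford to score only a short list of them. *Candidates vs. Noises Estimation* (CANE), due to Han, Huang and Zhang [1], trains on such a list together with a few sampled classes. Its low-variance guarantee requires the list to contain the label with probability tending to one. The list is produced by the *Beam Tree* algorithm, which places the classes on the leaves of a tree and searches with a beam of width $J$. The search computes $\mathcal O(J\log K)$ scores, but the analysis in [1] does not say how large $J$ must be.

Most label trees give their internal nodes training targets. Examples are the hierarchical softmax [2], Parabel [3] and the models of Zhuo et al. [4], whose targets are designed for beam search. The Beam Tree has no such targets. Adding a vector to one edge and subtracting it from the edges just below changes the score of an internal node and leaves every class score unchanged. Thus even exact class probabilities do not determine what the search will find.

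A second line of work studies the cost of near neighbor search. For random instances with correlation $\rho$ and near-linear space, the optimal exponent for data-independent lists is $1-\rho^2$ [5]. A lower bound for data-dependent hashing is known when the partition has a description much shorter than the data [6]. Neither bound covers a learned label tree, which can place its classes arbitrarily and has as many parameters as the class vectors have coordinates.

In this paper, we first identify the scores that the Beam Tree learns. The edge parameters obey Kirchhoff's current law, so each internal score is the mean of its neighbors' scores. We then determine the optimal width for Gaussian classes, up to a factor $K^{o(1)}$. On the right tree, these harmonic scores match the best affine scores that could be trained for the search. The tree matters, however: the recursive clustering used in [1] has a worse exponent whenever its splits are reasonably balanced.

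We also give an explicit construction of a tree with the optimal exponent, and show that a richer fixed representation of the input does not reduce the width needed after training.

## 2 The Beam Tree and Its Coverage

Fix $b\ge2$ and consider the complete $b$-ary tree of depth $H$, with $K=b^H$ leaves and the root at level $0$. A *placement* is a bijection between classes and leaves. The edge into a node $v$ carries a vector $\theta_v$. Given a representation $g(x)$, the score of $v$ is
$$
u_v(x)=g(x)\cdot\sum_{v'\in\mathcal P_v}\theta_{v'},
$$
where $\mathcal P_v$ consists of the non-root nodes on the path to $v$. We write $s_k$ for the score of the leaf holding class $k$, and $\bar s_v$ for the average of $s_k$ over the classes below $v$.

Beam search starts from $S_0(x)=\{\text{root}\}$. The set $S_j(x)$ consists of the $J$ highest-scoring children of the nodes in $S_{j-1}(x)$, or all of them if there are fewer. Ties are broken by position. The candidates are $\mathcal C_x=S_H(x)$, and their *coverage* is
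$$
\mathrm{Hit}_J=\mathbb P(y\in\mathcal C_x).
$$

For $1\le J<K$, training takes a gradient ascent step on
$$
\ell=s_y-\log\Big(\sum_{k\in\mathcal C_x}e^{s_k}+e^{s_i}/q\Big),\qquad q=\frac1{K-J},\tag{1}
$$
with $\mathcal C_x$ computed from the current parameters and held fixed during the step. If $y\in\mathcal C_x$, the noise class $i$ is uniform outside $\mathcal C_x$, and several draws may be averaged. Otherwise $i=y$.

We study coverage in the following model. Let $\gamma=N(0,I_d)$, fix $\rho\in(0,1)$, and put $\sigma=\sqrt{1-\rho^2}$. The class vectors $w_1,\dots,w_K$ are drawn independently from $\gamma$. An example consists of a uniform label $y$ and the input
$$
x=\rho w_y+\sigma z,\qquad z\sim\gamma.\tag{2}
$$
Then $p(k\mid x)\propto\exp(\rho f_k(x)/\sigma^2)$, where
$$
f_k(x)=\langle w_k,x\rangle-\frac\rho2\big(\|w_k\|^2-d\big).\tag{3}
$$
In particular, the softmax model with $g(x)=(x,1)$ is correctly specified.

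Throughout, $K\to\infty$ with $d/\log K\to\infty$ and $d\le K$. Coverage is conditional on the class vectors, and its limits are taken in probability over them. Since $f_y=\rho d+\mathcal O_P(\sqrt d)$ and $\max_{k\ne y}f_k=\mathcal O_P(\sqrt{d\log K})$, the Bayes accuracy tends to one. One candidate would therefore suffice if the search were exact.

## 3 Properties

The first result holds for any data distribution.

**Theorem 1** (*Harmonic Scores*). *Initialize $\theta=0$.*

*(a) At every iteration, whether or not $g$ is also trained, $u_{\rm root}=\bar s_{\rm root}=0$. A node $v$ at level $j\ge1$ with parent $v^-$ satisfies*
$$
u_v=\kappa_j\bar s_v+(1-\kappa_j)u_{v^-},\qquad \kappa_j=\Big(\sum_{i=0}^{H-j}b^{-i}\Big)^{-1}.\tag{4}
$$

*(b) Suppose that $g$ is fixed, $\mathbb E\|g(x)\|^2<\infty$, the softmax model is correctly specified, and the examples are i.i.d. Let the positive learning rates satisfy $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Then the iterates converge almost surely. The limiting leaf scores are the log-probabilities centered to have sum zero, and the other scores are given by (4).*

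We call this limit the *trained Beam Tree*. Part (b) allows the candidates to move with the parameters, whereas the consistency theorems of [1] hold them fixed.

By (4), the search ranks a subtree by a smoothed average of log-probabilities. One likely class has little effect on such an average in a large subtree. Nevertheless, the next two theorems show that this ranking can have the optimal exponent in model (2).

**Theorem 2** (*Sufficient Width*). *For every $\varepsilon>0$, Algorithm 1 with $\delta=\min(\varepsilon,1)/5$ gives a placement on which the trained Beam Tree has $\mathrm{Hit}_J\to1$ whenever*
$$
J\ge(K/d)^{1-\rho^2}K^{\varepsilon}.
$$

**Theorem 3** (*Necessary Width*). *For every $\varepsilon>0$, if*
$$
1\le J\le(K/d)^{1-\rho^2}K^{-\varepsilon},
$$
*then $\sup\mathrm{Hit}_J\to0$. The supremum is over all placements and all affine node scores, chosen with knowledge of $w_1,\dots,w_K$.*

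For $g(x)=(x,1)$, Theorem 3 thus applies to every loss, initialization and stopping time. The ratio $K/d$ has a simple explanation. In a subtree with $n$ classes, the true class adds about $\rho d/n$ to the average of (3), while the other classes cause fluctuations of order $\sqrt{d/n}$. The true class becomes visible once $n$ falls below about $d$, so the hardest level has about $K/d$ nodes.

Next we consider how the tree is built in [1]. A *clustering placement* recursively splits the classes into at most $b$ parts. Each split assigns $w_k$ according to the largest of $b$ affine functions, with ties broken by index. The classes are then put on the leaves in an order that keeps every cluster contiguous. Nearest-center assignments have this form, so the definition includes the $k$-means construction of [1, Algorithm 4] on the exact class means, together with its rebalancing step.

Fix $\tau\in[1/b,1)$. We call the placement *$\tau$-balanced* if, in each cluster with more than $d\log^3K$ classes, no part receives more than a fraction $\tau$. Let $Z\sim N(0,1)$ have distribution function $\Phi$, let $\psi(t)=-t\log t$, and define
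$$
\Psi(p)=\mathbb E\,\psi\Big(\Phi\Big(\frac{\rho Z+\Phi^{-1}(p)}{\sigma}\Big)\Big),\qquad
h=\min\frac{\sum_{i=1}^b\Psi(p_i)}{\sum_{i=1}^b\psi(p_i)}.\tag{5}
$$
Here $\Psi(0)=\Psi(1)=0$, and the minimum is over probability vectors with $\max_ip_i\le\tau$.

**Theorem 4** (*Cost of Recursive Clustering*). *We have $1-\rho^2<h\le1$. For $\rho\ge1/2$, we also have $h\ge c_{b,\tau}\sqrt{1-\rho^2}$ with $c_{b,\tau}>0$. For every $\varepsilon>0$, if $1\le J\le(K/d)^hK^{-\varepsilon}$, then*
$$
\sup\mathrm{Hit}_J\le1-\varepsilon+o_P(1),
$$
*where the supremum is over all $\tau$-balanced clustering placements and all affine node scores.*

The loss relative to Theorem 2 is polynomial in $K$ whenever $d\le K^{1-c}$ for a fixed $c>0$. The ratio of the two exponents is unbounded as $\rho\to1$. For $b=2$ and $\tau=1/2$, the number $h$ is the expected binary entropy, in bits, of $\Phi(\rho Z/\sigma)$. Numerically it is about $0.33$ at $\rho^2=0.9$.

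## 4 Algorithm

The proof of Theorem 4 uses the convexity of the cells created by each split. To avoid that bound, we make a $B$-way split for a large constant $B$ and spread it over several levels of the $b$-ary tree. The intermediate cells are then unions of convex sets. The split itself is a winner-take-all hash [7].

**Algorithm 1: Placement by block maxima.**

**Input:** $w_1,\dots,w_K$ and $\delta\in(0,1)$. **Output:** a placement.

1. Choose a constant $B=b^m$, $m\ge1$, such that $(\mathbb E\max_{i\le B}Z_i)^2\ge2(1-\delta)\log B$ for independent standard normals $Z_i$. Set $L=\lfloor(1-\delta)H/m\rfloor$.
2. Divide the first $BL$ coordinates of each $w_k$ into $L$ blocks of length $B$. Let $c(w_k)\in\{1,\dots,B\}^L$ record the position of the maximum in each block.
3. Identify $\{1,\dots,B\}^L$, in lexicographic order, with the nodes at level $mL$.
4. For $k=1,\dots,K$, put class $k$ on the first free leaf below $c(w_k)$, if there is one.
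5. Put the remaining classes, in index order, on the remaining leaves.

Step 1 is possible because $\mathbb E\max_{i\le B}Z_i\sim\sqrt{2\log B}$. Also, $BL=\mathcal O(\log K)$ is at most $d$ for large $K$. For fixed $\delta$, the algorithm takes $\mathcal O(K\log K)$ operations. Training and search are unchanged.

## 5 Application to Pre-Trained Representations

The ImageNet experiments of [1] put the Beam Tree on top of a fixed pre-trained network. Such a network might supply features that make routing easy. Theorem 1 implies that the trained Beam Tree cannot benefit from them, because its node scores are determined by the class probabilities and the placement.

**Corollary 1** (*Independence of the Representation*). *In model (2), the bounds of Theorems 2–4 hold for the trained Beam Tree with any fixed, square-integrable, correctly specified representation, which may depend on the class vectors. Yet there is such a representation, of dimension $d+\mathcal O(\log K)$, for which another parameter vector gives the exact class probabilities and $\mathrm{Hit}_1\to1$.*

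For $d=\lceil\log^2K\rceil$, the same model therefore has exact solutions requiring widths $1$ and at least $K^{1-\rho^2-o(1)}$. Gradient training from zero selects one of the second kind on every placement.

## 6 Related Algorithms

Path-sum scores were used in hierarchical classification by Dekel, Keshet and Singer [8]. Theorem 1(a) is an instance of the principle that symmetries of a loss give conservation laws for gradient training [9]. Some methods define a node vector to be the average of its class vectors [10]. Equation (4) shows that the Beam Tree produces a smoothed version of that average implicitly.

Theorem 3 builds on the use of hypercontractivity in near neighbor lower bounds [5, 11]. The idea of handling data dependence through uniform convergence appears in [6] and in Pestov's bounds for metric trees [12]. Here we apply it only to the upper levels of the tree, and use repeated queries to remove any restriction on the placement. Together with Theorem 2, this identifies the dependence on $d$ throughout $\log K\ll d\le K$. Our cost measure is beam width, and we do not claim a faster general near neighbor data structure.

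Andoni et al. [13] bound the quality of a single spherical partition with few parts. Bazzani and Dasgupta [14] prove high-dimensional lower bounds for $k$-d trees. Theorem 4 allows adaptive splits in arbitrary directions and separately fitted search scores. Its main ingredient is Lemma 1 below. On the whole Gaussian space, that lemma follows from Borell's theorem [15]; see also Kindler, O'Donnell and Witmer [16]. We need it inside an arbitrary convex cell. Our proof combines a Lipschitz estimate of the kind introduced by Bakry and Ledoux [17] with the classical single-crossing comparison.

## 7 Conclusion

We showed that the Beam Tree searches with harmonic scores and that, for Gaussian classes, the optimal beam width is $(K/d)^{1-\rho^2}K^{o(1)}$. Separately trained affine scores cannot improve this exponent, and balanced recursive clustering makes it worse. Our upper bound concerns the limit of training and gives no rate of convergence. We also do not know whether a clustering placement attains the exponent $h$.

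# Supplementary Material

## A Proofs

Constants may depend on $b,\rho,\varepsilon$ and $\tau$. Statements about suprema may be read in outer probability.

### A.1 Useful Facts and Lemma

We use four standard facts. Write $U_\rho F(w)=\mathbb E F(\rho w+\sigma z)$.

**(F1)** Say that $X$ has *scale $s$* if it has a density $e^{-V}$ with $V-\|\cdot\|^2/(2s^2)$ convex, where $+\infty$ is allowed. If $F$ is $C$-Lipschitz, then $F(X)$ has the law of $G(Z)$ for a nondecreasing $sC$-Lipschitz function $G$. This is the isoperimetric inequality of [17] applied to the sublevel sets of $F$. By Gaussian concentration, it implies $\mathbb Ee^{\langle a,X-\mathbb EX\rangle}\le e^{s^2\|a\|^2/2}$.

**(F2)** For $r\ge1$, hypercontractivity [18] gives $\int(U_\rho1_A)^r\,d\gamma\le\gamma(A)^{r/(1+(r-1)\rho^2)}$.

**(F3)** If $F\ge0$ is bounded and not a.e. constant, and $\int F\,d\gamma=1$, then
$$
\int U_\rho F\log U_\rho F\,d\gamma<\rho^2\int F\log F\,d\gamma .
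$$
This is the logarithmic Sobolev inequality integrated along the Ornstein–Uhlenbeck semigroup. It is strict because equality in that inequality holds only for exponentials of affine functions [19].

**(F4)** Suppose a family of events has at most $\Gamma$ traces on any $K$ points. The empirical measure of $K$ i.i.d. points satisfies $\mathbb E\sup_E|\mathbb P_K(E)-\mathbb P(E)|\le2\sqrt{2\log(2\Gamma)/K}$ [20]. To bound $\Gamma$, we use that $N$ linear forms in $P$ variables have at most $(2N+1)^P$ sign patterns, zeros included.

The following lemma says that a convex cell admits no split that is easier to predict than a Gaussian half-space of the same probability.

**Lemma 1.** *Let $w$ have law $\gamma$ conditioned on a convex set $\Omega$ of positive measure, and let $x=\rho w+\sigma z$. For a measurable set $A$, put $p=\mathbb P(w\in A)$ and $P(x)=\mathbb P(w\in A\mid x)$. Then $\mathbb E\psi(P(x))\ge\Psi(p)$.*

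*Proof.* Assume $0<p<1$, the other cases being trivial. Given $x$, the vector $w$ has law $N(\rho x,\sigma^2I)$ conditioned on $\Omega$, so it has scale $\sigma$. Differentiation gives
$$
\nabla P(x)=\frac{\rho}{\sigma^2}\operatorname{Cov}(1_A(w),w\mid x).
$$
For a unit vector $a$, use (F1) to represent the conditional law of $\langle a,w\rangle$ as $G_0(Z)$, with $G_0$ nondecreasing and $\sigma$-Lipschitz. Choose $t$ with $\mathbb P(Z>t)=P(x)$. Among events of that probability, the upper tail has the largest covariance with $G_0(Z)$. Since $\sigma Z-G_0(Z)$ is nondecreasing in $Z$,
$$
\operatorname{Cov}(1_A,\langle a,w\rangle\mid x)\le\operatorname{Cov}(1_{Z>t},G_0(Z))\le\sigma\operatorname{Cov}(1_{Z>t},Z)=\sigma\Phi'\big(\Phi^{-1}(P(x))\big).
$$
Hence $\Phi^{-1}\circ P$ is $(\rho/\sigma)$-Lipschitz.

The density of $x$ relative to $\gamma$ is proportional to $U_\rho1_\Omega$, which is log-concave by Prékopa's theorem. Thus $x$ has scale $1$. By (F1), $P(x)$ has the law of $Q(Z)=\Phi(G(Z))$, with $G$ nondecreasing and $(\rho/\sigma)$-Lipschitz. Let
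$$
Q^*(t)=\Phi\big((\rho t+\Phi^{-1}(p))/\sigma\big).
$$
Both $Q(Z)$ and $Q^*(Z)$ have mean $p$, and $\Phi^{-1}\circ Q^*-G$ is continuous and nondecreasing. So there is a $t_0$ such that $Q^*\le Q$ to its left and $Q^*\ge Q$ to its right. Since $\psi$ is concave and $Q$ is nondecreasing,
$$
\psi(Q^*)-\psi(Q)\le\psi'(Q)(Q^*-Q)\le\psi'(Q(t_0))(Q^*-Q).
$$
The last expression has mean zero. ∎

### A.2 Proof of Theorem 1

*Proof.* (a) The gradient with respect to $\theta_v$ is $g(x)\sum_{k\text{ below }v}\partial\ell/\partial s_k$, and $\sum_k\partial\ell/\partial s_k=0$. Therefore every gradient, and hence every iterate, satisfies
$$
\theta_v=\sum_{c\text{ child of }v}\theta_c\quad(v\text{ internal, non-root}),\qquad\sum_{c\text{ child of the root}}\theta_c=0.\tag{6}
$$
For a non-root node $v$ at level $j$, the vectors on the edges $i$ levels below $v$ sum to $\theta_v$. Each of these edges lies above a fraction $b^{-i}$ of the classes below $v$. Consequently,
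$$
\bar s_v=u_{v^-}+\big(g(x)\cdot\theta_v\big)\sum_{i=0}^{H-j}b^{-i}.
$$
Since $u_v=u_{v^-}+g(x)\cdot\theta_v$, this gives (4). The same computation at the root gives $\bar s_{\rm root}=0$.

(b) Let $\mathcal V$ be the span of the support of $g(x)$. Let $\mathcal F$ be the space of solutions of (6) with all $\theta_v\in\mathcal V$. It contains the iterates almost surely. An element of $\mathcal F$ is determined by its $K$ leaf-edge vectors, which are free subject to having sum zero.

The computation in (a) also applies to the vector path sums. It shows that taking path sums maps $\mathcal F$ injectively into the $K$-tuples in $\mathcal V$ with sum zero. The dimensions agree, so this map is bijective. Projecting correctly specified class parameters onto $\mathcal V$ and centering them now gives a unique $\theta^*\in\mathcal F$ with the true probabilities. Denote its leaf scores by $s^*$.

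Fix $x$ and a set $C$ of $J$ candidates. Write $p_k=p(k\mid x)$ and $E_i=\sum_{k\in C}e^{s_k}+e^{s_i}/q$. The conditional expectation of (1) is
$$
R_C(s)=\sum_{i\notin C}q\Big[\sum_{k\in C}p_k\log\frac{e^{s_k}}{E_i}+\frac{p_i}{q}\log\frac{e^{s_i}}{E_i}\Big].
$$
This function is concave. By Gibbs' inequality, the $i$th bracket is maximal exactly when $e^{s_k}\propto p_k$ on $C\cup\{i\}$. Thus, as in [1, Theorem 1], $R_C$ is maximal exactly when $s_k-s_k^*$ is constant in $k$. It follows that
$$
\Delta(\theta)=\mathbb E_x\min_{|C|=J}\big[R_C(s^*)-R_C(s)\big]
$$
is positive on $\mathcal F\setminus\{\theta^*\}$.

Since $\|\nabla_s\ell\|_1\le2$, the function $\Delta$ is continuous and the stochastic gradients have uniformly bounded second moments. The candidates depend on $x$ and the past, but not on $y$. Concavity therefore gives
$$
\mathbb E\big[\|\theta^{t+1}-\theta^*\|^2\mid\text{past}\big]\le\|\theta^t-\theta^*\|^2-2\eta_t\Delta(\theta^t)+C_0\eta_t^2,
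$$
where $C_0$ depends only on the tree and $\mathbb E\|g\|^2$. By the almost-supermartingale theorem [21], $\|\theta^t-\theta^*\|$ converges and $\sum_t\eta_t\Delta(\theta^t)<\infty$ almost surely. A positive limit would eventually confine the iterates to a compact set on which $\Delta$ is bounded away from zero. This contradicts $\sum_t\eta_t=\infty$. ∎

### A.3 Proof of Theorem 2

*Proof.* **The weights.** Let $v$ be at level $j$, with ancestors $v_0,\dots,v_j=v$. Iterating (4) gives $u_v=\sum_i\pi_{ji}\bar s_{v_i}$ for a probability vector $(\pi_{ji})_i$. Since $\kappa_i\ge1-1/b$, we have $\pi_{jj}\ge1/2$ and $\pi_{ji}\le b^{-(j-i)}$. After a common shift and a positive rescaling, which do not affect the search,
$$
u_v=\sum_k\alpha_{vk}f_k(x),\qquad \alpha_{vk}=\sum_{i=0}^j\pi_{ji}\frac{b^i}{K}1\{k\text{ below }v_i\}.
$$
Let $\alpha_j$ be the common value of $\alpha_{vk}$ for $k$ below $v$. Directly from this formula,
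$$
\sum_k\alpha_{vk}=1,\qquad \alpha_{vk}\le\alpha_j,\qquad \frac{b^j}{2K}\le\alpha_j\le\frac{b^j}{K},\qquad\sum_{v\text{ at level }j}\alpha_{vk}=\frac{b^j}{K}.\tag{7}
$$
Put $D_j=\alpha_jd$.

**The cells.** The map $c$ in Algorithm 1 divides $\mathbb R^d$, up to a null set, into $B^L$ convex cones of equal Gaussian measure. Put $j_0=mL$ and $n=K/B^L\ge K^\delta$. By Chernoff's bound, with probability $1-o(1)$ every cone contains between $n-n^{2/3}$ and $n+n^{2/3}$ class vectors.

From now on, condition on values of $c(w_1),\dots,c(w_K)$ with this property. All estimates will be uniform over these values. The placement is now fixed. The $w_k$ are independent, each with law $\gamma$ conditioned on its cone. Averaged over $y$, both $w_y$ and $x$ have density at most $2$ relative to $\gamma$.

Let $\mu_k=\mathbb Ew_k$. Each of its $L$ blocks has the same squared norm $\Lambda$, and its other coordinates vanish. We have
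$$
2(1-\delta)\log B\le\Lambda\le2\log B.
$$
The lower bound comes from the coordinate of the maximum. For the upper bound, apply Jensen's inequality to $e^{\langle a,w_k\rangle}$, where $a$ is one block of $\mu_k$. This gives $e^{\Lambda}\le Be^{\Lambda/2}$. In particular, $\|\mu_k\|^2\le2\log K$.

A node $v$ at level $j$ specifies the maxima of the first $\lfloor\min(j,j_0)/m\rfloor$ blocks. Let $\nu_v$ be the Gaussian mean conditional on these positions, and set $T_j=\|\nu_v\|^2$. Then
$$
T_j=\Lambda\lfloor\min(j,j_0)/m\rfloor\ge2j\log b-4\delta\log K-\mathcal O(1).\tag{8}
$$

Call a class *misplaced* if it is placed in step 5. Call a node *clean* if at most a fraction $n^{-1/6}$ of its classes are misplaced. Every node at a level $j\le j_0$ is clean, since its fraction is at most $n^{-1/3}$. Call a class *regular* if its whole path, including its leaf, is clean. By Markov's inequality at each level, $y$ is regular with probability at least $1-Hn^{-1/6}=1-o(1)$.

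Below a clean node $v$, the average of $\mu_k$ is within $\mathcal O(1)$ of $\nu_v$. Indeed, misplaced classes change it by at most $2n^{-1/6}\sqrt{2\log K}$, a partly specified block contributes at most $\sqrt\Lambda$, and unspecified blocks average to zero.

Put $\bar\mu_v=\sum_k\alpha_{vk}\mu_k$. Since $\|\nu_{v_i}-\nu_v\|^2\le\Lambda(j-i)$ and $\pi_{ji}\le b^{-(j-i)}$, we get $\|\bar\mu_v-\nu_v\|=\mathcal O(1)$ whenever the path to $v$ is clean. For $j>j_0$, we always have $\|\bar\mu_v\|^2\le L\Lambda=T_j$. Therefore, at level $j$,
$$
\begin{aligned}
\|\bar\mu_v\|^2&\le T_j+\mathcal O(\sqrt{\log K})&&\text{for every }v,\\
\langle\bar\mu_v,\mu_k\rangle&=T_j+\mathcal O(\sqrt{\log K})&&\text{for every regular }k\text{ below }v.
\end{aligned}\tag{9}
$$

**The fluctuations.** Put $\xi_k=f_k(x)-\langle\mu_k,x\rangle$, so that
$$
u_v=\langle\bar\mu_v,x\rangle+\alpha_{vy}\xi_y+N_v,\qquad N_v=\sum_{k\ne y}\alpha_{vk}\xi_k.\tag{10}
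$$
We have $f_y=\rho d+\mathcal O_P(\sqrt d)$ and $\|\mu_y\|=o(\sqrt d)$. Hence, with probability $1-o(1)$,
$$
\|x\|^2\le1.2d,\qquad0.99\rho d\le\xi_y\le2\rho d.\tag{11}
$$

Condition on $y$ and on an $x$ with $\|x\|^2\le1.2d$. The variables $\xi_k$, $k\ne y$, are independent. They have mean zero, because conditioning on a cone does not change the law of $\|w_k\|$. For $t\ge0$, rescaling the cone by $\sqrt{1+t\rho}$ and then using (F1) gives
$$
\begin{aligned}
\mathbb Ee^{tf_k(x)}&=e^{t\rho d/2}(1+t\rho)^{-d/2}\,\mathbb E\exp\frac{t\langle w_k,x\rangle}{\sqrt{1+t\rho}}\\
&\le\exp\Big(t\langle\mu_k,x\rangle+t^2\Big[\frac{\rho^2d}4+\frac{\rho|\langle\mu_k,x\rangle|}2+\frac{\|x\|^2}2\Big]\Big).
\end{aligned}
$$
Here we used $a-\log(1+a)\le a^2/2$ and $0\le1-(1+a)^{-1/2}\le a/2$ for $a\ge0$. The bracket is at most $(0.85+o(1))d$. Since $\sum_k\alpha_{vk}^2\le\alpha_j$, for large $K$ we obtain
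$$
\mathbb E[e^{tN_v}\mid x,y]\le e^{0.9t^2D_j}\quad(t\ge0),\qquad\operatorname{Var}(N_v\mid x,y)\le1.8D_j.\tag{12}
$$

**The true path.** Let $y$ be regular and let $v$ be its ancestor at level $j$. Given $y$, (F1) shows that $\langle\bar\mu_v,x\rangle$ is sub-Gaussian with variance proxy at most $2\log K$. Its mean is $\rho T_j+\mathcal O(\sqrt{\log K})$ by (9). A union bound shows that, with probability $1-o(1)$,
$$
\langle\bar\mu_v,x\rangle\ge\rho T_j-\delta\log K\quad\text{at every level.}
$$
By (12) and Chebyshev's inequality, the probability that $\|x\|^2\le1.2d$ and $N_v<-\delta\log K-0.01\rho D_j$ at some level is at most
$$
\sum_j\frac{1.8D_j}{(\delta\log K+0.01\rho D_j)^2}=\mathcal O(1/\log K).
$$
The last estimate holds because $D_j$ is within a factor two of the geometric sequence $db^j/K$. Combining these bounds with (10) and (11), with probability $1-o(1)$ the ancestor at every level $j$ has score at least
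$$
t_j=\rho T_j+0.98\rho D_j-2\delta\log K.
$$

**The competitors.** By (7), at most $200$ nodes at level $j$ have $\alpha_{vy}>0.01\alpha_j$. On (11), any other node with score at least $t_j$ satisfies the event
$$
\mathcal E_v=\big\{\|x\|^2\le1.2d,\ \ \langle\bar\mu_v,x\rangle+N_v\ge t_j-0.02\rho D_j\big\}.
$$
Apply the exponential Markov inequality with parameter $\rho$, using first (12) and then the density bound for $x$. By (9), (8) and (7),
$$
\begin{aligned}
\mathbb P(\mathcal E_v)&\le2\exp\Big(\tfrac12\rho^2\|\bar\mu_v\|^2+0.9\rho^2D_j-\rho(t_j-0.02\rho D_j)\Big)\\
&\le\exp\big(-\tfrac12\rho^2T_j-0.06\rho^2D_j\big)K^{2\delta+o(1)}\\
&\le b^{-j\rho^2}\exp\big(-0.03\rho^2db^j/K\big)K^{4\delta+o(1)}.
\end{aligned}
$$
The function $a^{1-\rho^2}e^{-0.03\rho^2a}$ is bounded for $a>0$. Summing over the $b^j$ nodes at each level, and then over the $H$ levels, yields
$$
\sum_v\mathbb P(\mathcal E_v)\le(K/d)^{1-\rho^2}K^{4\delta+o(1)}=o(J).
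$$
Also $J\ge K^\varepsilon\to\infty$. By Markov's inequality, with probability $1-o(1)$ each level has fewer than $J$ other nodes scoring at least as high as the ancestor of $y$. By induction over the levels, every ancestor then stays in the beam. Thus $\mathbb E\,\mathrm{Hit}_J\to1$. ∎

### A.4 Proof of Theorem 3

*Proof.* The hypothesis implies $K/d\ge K^\varepsilon$. Let $M=b^j$ be the largest power of $b$ not exceeding $K/(d\log^3K)$. For large $K$,
$$
J\log K/M\le M^{-\rho^2-\varepsilon/2}.
$$
The set $S_j(x)$ depends only on the affine scores at levels up to $j$. These have at most $2M(d+1)$ coefficients, denoted by $\omega$.

For a node $v$ at level $j$, put $A_v=\{x:v\in S_j(x)\}$. Call $v$ *light* if $\gamma(A_v)\le J\log K/M$. Since $\sum_v\gamma(A_v)\le J$, the other nodes hold at most a fraction $1/\log K$ of the classes, under every placement.

Fix an integer $r\ge2/\varepsilon$. Given $w$, draw $r$ independent inputs $x^i=\rho w+\sigma z^i$. Let $\mathcal E_\omega$ be the event that some light node belongs to all of $S_j(x^1),\dots,S_j(x^r)$, and put $F_\omega(w)=\mathbb P(\mathcal E_\omega\mid w)$. If class $k$ is below a light node $v$, then
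$$
\mathbb P(k\in\mathcal C_x\mid y=k)\le U_\rho1_{A_v}(w_k)\le F_\omega(w_k)^{1/r}.
$$
Jensen's inequality gives
$$
\mathrm{Hit}_J\le\frac1{\log K}+\Big(\frac1K\sum_kF_\omega(w_k)\Big)^{1/r}.\tag{13}
$$
The right side does not involve the placement. For every fixed $\omega$, (F2) gives
$$
\int F_\omega\,d\gamma\le\sum_{v\text{ light}}\int(U_\rho1_{A_v})^r\,d\gamma\le M^{1-\frac{r\rho^2+r\varepsilon/2}{r\rho^2+1-\rho^2}}\to0.\tag{14}
$$

It remains to allow $\omega$ to depend on the class vectors. The trace of $\mathcal E_\omega$ on $K$ tuples of inputs is determined by the set of light nodes and by the signs of at most $rK(2M)^2$ score differences. Each difference is linear in $\omega$. Therefore $\log\Gamma=\mathcal O(Md\log K)=o(K)$.

Draw one tuple from each $w_k$. These tuples are i.i.d., so (F4) and conditional Jensen's inequality imply
$$
\mathbb E\sup_\omega\Big|\frac1K\sum_kF_\omega(w_k)-\int F_\omega\,d\gamma\Big|\to0.
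$$
Together with (13) and (14), this proves the theorem. ∎

### A.5 Proof of Theorem 4

*Proof.* **The exponent.** The function $\Psi$ is continuous on $[0,1]$, and $\Psi\le\psi$ by Jensen's inequality. Apply (F3) to $1_A/p$, where $A$ is a half-space of measure $p\in(0,1)$. This gives
$$
\log(1/p)-\Psi(p)/p<\rho^2\log(1/p),
$$
that is, $\Psi(p)>(1-\rho^2)\psi(p)$. The minimum in (5) is over a compact set on which the denominator is positive. Hence $1-\rho^2<h\le1$.

The denominator is at most $\log b$, and the largest entry $p$ lies in $[1/b,\tau]$. For $\rho\ge1/2$, the event $|\rho Z+\Phi^{-1}(p)|\le\sigma$ has probability at least $c'_{b,\tau}\sigma$. On this event, the integrand defining $\Psi(p)$ is bounded below by a positive absolute constant. Thus $h\ge c_{b,\tau}\sigma$.

**Reduction to a list.** Again $K/d\ge K^\varepsilon$. Take $M=b^j$ as in Section A.4, so that
$$
\log J\le(h-\varepsilon+o(1))\log M.\tag{15}
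$$
Stop the clustering whenever a cluster has at most $K/M$ classes, and call such a cluster *terminal*. Give every other cluster exactly $b$ parts, allowing empty ones. Since $K/M\ge d\log^3K$, balance confines the nonterminal clusters to $Q=\lceil\log M/\log(1/\tau)\rceil$ depths. There are at most $M$ of them per depth, and so at most $bMQ$ terminal clusters. Every cluster corresponds to a convex cell in $\mathbb R^d$. Write $c(w)$ for the terminal cell containing $w$.

A level-$j$ node of the Beam Tree holds an interval of $K/M$ classes. A nonterminal cluster meeting this interval is a longer interval, so it contains one of the two endpoints. There are at most $2Q$ such clusters, and hence the node meets at most $2bQ$ terminal clusters. Let $\mathcal L(x)$ list the terminal clusters met by the nodes in $S_j(x)$. Then
$$
|\mathcal L(x)|\le2bQJ,\qquad y\in\mathcal C_x\ \Longrightarrow\ c(w_y)\in\mathcal L(x).
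$$

**Passing to Gaussian measure.** Consider all events of the forms $\{(w,x):c(w)\in\mathcal L(x)\}$ and $\{w:c(w)\in I\}$, where $I$ is a set of terminal cells. There are $\exp(\mathcal O(M\log^2K))$ choices for the shape of the stopped clustering, the set $I$, and the lists attached to the $M$ nodes. Given these choices, a trace on $K$ points is determined by the signs of $K^{\mathcal O(1)}$ linear forms in $\mathcal O(Md\log K)$ split and score coefficients. Thus $\log\Gamma=\mathcal O(Md\log^2K)=o(K)$.

Apply (F4) to the i.i.d. pairs $(w_k,\rho w_k+\sigma z_k)$ and average over the $z_k$. Let $\hat\gamma$ be the empirical measure of the class vectors. For a fresh pair $w\sim\gamma$, $x=\rho w+\sigma z$, we obtain
$$
\mathrm{Hit}_J\le\mathbb P(c(w)\in\mathcal L(x))+o_P(1),\qquad\sum_{\Omega\text{ terminal}}|\hat\gamma(\Omega)-\gamma(\Omega)|=o_P(1).\tag{16}
$$
These errors, and those below, are uniform over the placements and scores in the theorem.

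**The entropy bound.** Let $\mathbb H$ denote Shannon entropy, and let $\Omega_1,\dots,\Omega_b$ be the parts of a nonterminal cell $\Omega$. The chain rule and Lemma 1 give
$$
\mathbb H(c(w)\mid x)\ge\sum_{\Omega\text{ nonterminal}}\gamma(\Omega)\sum_i\Psi\big(\gamma(\Omega_i\mid\Omega)\big).\tag{17}
$$
On a null cell, choose any probability vector for the conditional probabilities. Summing over the nonterminal cells of any one depth, (16) implies
$$
\sum_\Omega\hat\gamma(\Omega)\sum_i\big|\gamma(\Omega_i\mid\Omega)-\hat\gamma(\Omega_i\mid\Omega)\big|\le2\sum_{\Omega,i}|\gamma(\Omega_i)-\hat\gamma(\Omega_i)|=o_P(1).
$$
Since $\Psi$ is bounded and uniformly continuous, replacing $\gamma$ by $\hat\gamma$ in (17) changes the contribution of each depth by a uniform $o_P(1)$. The total change is $o_P(\log M)$.

The empirical split proportions are at most $\tau$, so (5) applies to each split. By the chain rule for $\hat\gamma$,
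$$
\mathbb H(c(w)\mid x)\ge h\sum_{\Omega\text{ terminal}}\psi(\hat\gamma(\Omega))-o_P(\log M)\ge(h-o_P(1))\log M.
$$
The last inequality uses $\hat\gamma(\Omega)\le1/M$ for terminal cells.

On the other hand, conditioning on whether $c(w)\in\mathcal L(x)$ gives Fano's bound
$$
\mathbb H(c(w)\mid x)\le\log2+\log(2bQJ)+\mathbb P(c(w)\notin\mathcal L(x))\log(bMQ).
$$
With (15), the last two displays yield $\mathbb P(c(w)\notin\mathcal L(x))\ge\varepsilon-o_P(1)$. The first part of (16) completes the proof. ∎

### A.6 Proof of Corollary 1

*Proof.* By Theorem 1, for every representation in the statement, the limiting leaf scores are almost everywhere equal to
$$
\frac{\rho}{\sigma^2}\Big(f_k(x)-\frac1K\sum_if_i(x)\Big).
$$
By (4), all node scores are then affine in $x$ and do not depend on $g$. So Theorems 2–4 apply.

For the second claim, fix any placement and let $k^*(x)$ be the Bayes class. Append to $(x,1)$ the $bH$ indicators $I_{j,a}(x)$ of the events that the path to $k^*(x)$ takes the $a$th child at level $j$. Give an internal node that is an $a$th child at level $j$ the score $I_{j,a}(x)$, and give leaf $k$ the score $\rho f_k(x)/\sigma^2$. These scores are linear in the new representation, and taking differences along the edges gives parameters that realize them.

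The class probabilities are exact. A beam of width one follows the path to $k^*(x)$, so its coverage equals the Bayes accuracy, which tends to one. ∎
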